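# A Completeness Theorem for Proximal Subproblem Solvers: Improving the Exponents in $\sqrt\kappa\log(1/\varepsilon)$ Parallel Rounds Is Equivalent to Speeding Up All Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract** In [R. J. Baraldi and D. P. Kouri, *Efficient proximal subproblem solvers for a nonsmooth trust-region method*], semismooth Newton solvers lost to proximal gradient solvers because of their linear systems. We ask what could be gained if linear algebra were free. We consider strongly convex quadratics with rational data and condition number $\kappa$, together with an $\ell^1$ penalty or nonnegativity constraints. We count rounds, where a round is any computation in polylogarithmic space, so a solver may read or invert the Hessian. Relative accuracy $\varepsilon$ is attainable in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds. We prove that evaluating any Boolean circuit of depth $wJ$ reduces to one instance of quasi-polynomial size with $\sqrt\kappa\le w$ and $\log(1/\varepsilon)\le J$, up to polylogarithmic factors. A dichotomy follows for round bounds that are polylogarithmic in the input size. Either neither exponent can be lowered and the product cannot be replaced by a sum, or for every $\theta>0$ all circuits of depth $T$ can be evaluated in $T^\theta$ rounds, up to polylogarithmic factors. The second alternative implies $\mathrm P\ne\mathrm{PSPACE}$.

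**Keywords** Nonsmooth Optimization · Trust Regions · Semismooth Newton Methods · Parallel Complexity · Interactive Proofs

**Mathematics Subject Classification (2020)** 49M15 · 65K05 · 68Q17 · 90C20 · 90C60

## 1 Introduction

In [2,3], Baraldi and Kouri minimize the sum of a smooth function and a convex function $\phi$ with a trust-region method. When the current iterate is the origin, its subproblem is

$$\min_{x\in\mathbb R^n}\ \{m(x):=\tfrac12\langle Bx,x\rangle+\langle g,x\rangle+\phi(x)\}\qquad\text{subject to}\qquad\|x\|\le\Delta. \tag{1}$$

The solvers in [3] are built from proximal gradient steps or from semismooth Newton steps. The Newton solvers were slower in the experiments, and the authors point to preconditioning as a remedy. No preconditioner can do more than make each linear solve exact and free. If $\phi=0$ and the radius is inactive, one such solve settles (1). If $\phi$ is the $\ell^1$ norm and $B$ has condition number $\kappa$, the standard dimension-free bound remains of order $\sqrt\kappa\log(1/\varepsilon)$, which accelerated proximal gradient methods attain with no solves at all [20]. This paper asks whether any use of linear algebra can improve that bound.

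The classical lower bounds do not answer this question. They restrict the solver to gradients or matrix-vector products [10,19,23], or to parallel queries of a local oracle [11], and their quadratic instances are solved by one linear system. Negative results for Newton-type methods concern particular algorithms, such as primal-dual active set strategies [21] and logarithmic barrier methods [1]. Positive results, such as Vladu's bound for M-matrices [25], depend polynomially on $n$. In complexity theory, linear programming is P-hard [12], and Feige and Kilian [13] and Kalai, Raz and Regev [16] used algebraic proof systems to show hardness of approximate versions. We know of no result that determines the exponent of $\kappa$ for solvers that can read $B$.

We determine it through a completeness theorem, in the spirit of Condon's strict P-completeness [8]. We take rational data and let $\phi$ be the $\ell^1$ norm or the indicator of the nonnegative orthant. We charge one *round* for any computation in polylogarithmic space, and establish three results.

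1. Attaining half of the optimal decrease is as hard as evaluating an arbitrary circuit of depth $\sqrt\kappa$, up to polylogarithmic factors (Theorem 1).
2. Attaining relative accuracy $\varepsilon$ is as hard as evaluating an arbitrary circuit of depth $\sqrt\kappa\log(1/\varepsilon)$, up to the same kind of factors (Theorem 2).
3. Among bounds polylogarithmic in the input size, lowering either exponent is equivalent to a speedup of all circuits by an arbitrarily large power (Theorem 3).

The reductions and the equivalence are unconditional. Read as a lower bound, the result is conditional on the absence of such a speedup. Some condition is needed, because an unconditional bound would separate P from NC.

The proof starts from the sumcheck protocol [18], its application to circuits by Goldwasser, Kalai and Rothblum [15], and the merging of claims by random linear combinations [6]. It also uses the familiar description of public-coin games as linear programs [7]. A direct combination of these tools gives the wrong exponent: soundness requires a field larger than the depth, and $\kappa$ grows with a power of the field size. We instead keep many claims over a very small field, process them one at a time, and mix them with a random invertible matrix after each layer. Mixing restores soundness. Since it only permutes the claimed values, it costs nothing in operator norm.

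Section 2 fixes the computational model and proves the upper bound. Section 3 describes the protocol, Section 4 turns it into subproblems, and Section 5 derives the dichotomy.

## 2 Notation and Problem Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $\iota_+$ for the indicator function of $\mathbb R^n_+$. Inequalities between vectors are componentwise. The notation $\operatorname{polylog}N$ means $(\log N)^{O(1)}$, and *quasi-polynomial* means at most $2^{\operatorname{polylog}N}$.

**Assumption 1 (Problem Data)** *An instance consists of $B$, $g$, $\kappa$ and $\ell$, subject to the following conditions.*

1. *The symmetric matrix $B$ and the vector $g$ are rational, and $I\preceq B\preceq\kappa I$.*
2. *The positive integers $\kappa$ and $\ell$ are given in unary.*
3. *The function $\phi$ is fixed to be either $\|\cdot\|_1$ or $\iota_+$.*

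Let $\bar x$ be the minimizer of $m$ over $\mathbb R^n$. To *solve* an instance is to return a rational $x$ with

$$m(x)-m(\bar x)\le 2^{-\ell}\,(m(0)-m(\bar x)). \tag{2}$$

Thus $\varepsilon=2^{-\ell}$, and $\ell=1$ asks for half of the optimal decrease. This is the Newton point problem [3, Eq. (27)]. Our hard instances have $\|\bar x\|\le1$, so they are equally hard for (1) with any $\Delta\ge1$.

**Definition 1 (Rounds)** *An algorithm consists of a map on strings that is computable in polylogarithmic work space. It is applied repeatedly, starting from an input of length $N$, until it marks its result as final. All intermediate strings must have length quasi-polynomial in $N$. Each application is a round.*

A *circuit* of width $2^d$, depth $T$ and size $N=2^dT$, with $d\ge1$, consists of maps $\alpha_t,\beta_t:\{0,1\}^d\to\{0,1\}^d$. Given an input $y_0:\{0,1\}^d\to\{0,1\}$, it computes

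$$y_t(i)=1-y_{t-1}(\alpha_t(i))\,y_{t-1}(\beta_t(i)),\qquad t=1,\dots,T. \tag{3}$$

To *evaluate* it is to compute a specified bit $y_T(i_0)$. Any layered Boolean circuit with fan-in two can be put in this form at the cost of a constant factor, by keeping each wire together with its negation.

We use three standard facts.

- **F1.** A composition of $R$ polylogarithmic-space maps with quasi-polynomial intermediate results is computable in space $R\operatorname{polylog}N$, by recomputing symbols on demand.
- **F2.** Rational arithmetic, matrix products and matrix inverses are computable in polylogarithmic space [4,5,9].
- **F3.** A polylogarithmic-space map on inputs of length at most $N$ is computed by a circuit of depth $\operatorname{polylog}N$, which can be printed in polylogarithmic space [5].

By F2, one round can solve polynomially many linear systems formed from $B$, exactly. An iteration of a semismooth Newton, active set, interior point or splitting method therefore takes $O(1)$ rounds, plus one for each sequential line search trial, if its iterates are kept to polynomially many bits. We do not count a sequential sweep, such as a pass of coordinate descent, as a single round.

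The upper bound is the known rate of Peaceman–Rachford splitting [14]. We include the proof to account for rounding.

**Proposition 1 (Upper Bound)** *Under Assumption 1, every instance can be solved in $O(\sqrt\kappa\,(\ell+\log\kappa))$ rounds.*

*Proof* Let $\psi=\langle g,\cdot\rangle+\phi$. If $0\in\partial\psi(0)$, return $0$. Otherwise, positive homogeneity gives $-B\bar x\in\partial\psi(\bar x)\subseteq\partial\psi(0)$, so $\|\bar x\|\ge2^{-N}/\kappa$, where $N$ is the input length.

Set $r=\lceil\sqrt\kappa\rceil$ and $C=2(I+B/r)^{-1}-I$. Then $\|C\|\le(r-1)/(r+1)$, so the map
$$z\mapsto(2\operatorname{Prox}_{\psi/r}-I)(Cz)$$
contracts by this factor. Its fixed point is $\bar z=\bar x+B\bar x/r$, and $\|\bar z\|\le(1+r)\|\bar x\|$.

For $x=\operatorname{Prox}_{\psi/r}(Cz)$, the vector $Bx+r(Cz-x)$ belongs to $\partial m(x)$. It vanishes at $z=\bar z$ and is $2\kappa$-Lipschitz in $z$. Hence $m(x)-m(\bar x)\le2\kappa\|z-\bar z\|^2$. Since $m(0)-m(\bar x)\ge\frac12\|\bar x\|^2$, condition (2) holds once $\|z-\bar z\|^2\le2^{-\ell}\|\bar x\|^2/(4\kappa)$.

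Starting from $z=0$, this takes $O(r(\ell+\log\kappa))$ iterations, each of which is one round. The contraction amplifies rounding errors by at most $(r+1)/2$, so $O(N)$ fractional bits suffice. □

The next lemma allows us to construct hard instances for $\iota_+$ only.

**Lemma 1** *Let $\phi=\iota_+$. Then $\|\bar x\|\le\|g\|$ and $-m(\bar x)\le\frac12\|g\|^2$. If $\|g\|\le1/\kappa$, then the problem with data $B$, $g-\mathbf 1$ and $\phi=\|\cdot\|_1$ has the same minimizer and optimal value.*

*Proof* We have $m(x)\ge\frac12\|x\|^2+\langle g,x\rangle\ge-\frac12\|g\|^2$ and $\frac12\|\bar x\|^2\le-m(\bar x)$. The vector $\xi=B\bar x+g$ satisfies $\xi\ge0$ and $\langle\xi,\bar x\rangle=0$. If $\|g\|\le1/\kappa$, then also $\xi\le2\cdot\mathbf 1$. Thus $\mathbf 1-\xi$ is a subgradient of $\|\cdot\|_1$ at $\bar x$, which is the required optimality condition. The values agree because $\bar x\ge0$. □

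For $\phi=\iota_+$, multiplying $g$ by a positive number multiplies $\bar x$ by that number and $m(\bar x)$ by its square. We can therefore always arrange $\|g\|\le1/\kappa$, and we suppress this final rescaling below. For either choice of $\phi$, any solution $x$ then satisfies

$$\|x-\bar x\|^2\le2^{-\ell}\|g\|^2, \tag{4}$$

where $g$ is the vector of the $\iota_+$ instance.

## 3 Verification Protocol

Fix a circuit of width $2^d$ and depth $w$, and set

$$s=2d+1,\qquad L=\lceil\log_2(ws)\rceil,\qquad K=w(1+Ls),\qquad\delta=\frac1{2K}.$$

Let $\mathbb F$ be the field with $q$ elements, where $q$ is the least power of two with $q\ge4s^2L$. For $a,z\in\mathbb F^d$, define

$$\operatorname{eq}(a,z)=\prod_{j=1}^d\big(a_jz_j+(1-a_j)(1-z_j)\big),\qquad Y_t(a)=\sum_{i\in\{0,1\}^d}\operatorname{eq}(a,i)\,y_t(i).$$

The polynomial $Y_t$ is multilinear and agrees with $y_t$ on $\{0,1\}^d$. A *point* $p=(a,b,\lambda)\in\mathbb F^s$ defines

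$$\chi_p(i)=\operatorname{eq}(a,i)+\lambda\operatorname{eq}(b,i),\qquad E_t(p)=\sum_i\chi_p(i)\,y_t(i)=Y_t(a)+\lambda Y_t(b).$$

A *claim* is a pair $\sigma=(P,v)$ in $\Sigma:=(\mathbb F^s)^L\times\mathbb F^L$. It is *true for $y_t$* if $v_\nu=E_t(P_\nu)$ for $\nu=1,\dots,L$. In particular, $y_w(i_0)=1$ if and only if the claim $\sigma_{\rm out}$ with $P_\nu=(i_0,0,0)$ and $v_\nu=1$ for all $\nu$ is true for $y_w$.

The protocol reduces a claim about $y_w$ to a claim about $y_0$. Its *state* is a pair $S=(\omega,v)$, where the entries of $v\in\mathbb F^L$ are called *registers* and

$$\omega=(P,M,P')\in\Omega:=(\mathbb F^s)^L\times\mathrm{GL}_L(\mathbb F)\times(\mathbb F^s)^L.$$

---

**Algorithm 1** Verification of a Claim

**Require:** A claim $\sigma=(P^\sigma,v^\sigma)$ about $y_w$

1. Draw $\omega$ uniformly from $\Omega$ and set $v\leftarrow v^\sigma$
2. **for** $t=w,\dots,1$ **do**
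3. &emsp;**Mixing stage:** swap $P$ and $P'$, redraw $M$ uniformly, and set $v\leftarrow Mv$
4. &emsp;**for** $\nu=1,\dots,L$ and, for each $\nu$, $j=1,\dots,s$ **do**
5. &emsp;&emsp;**Register stage:** receive an admissible polynomial $h$, redraw the $j$-th coordinate $\rho_j$ of $P'_\nu$ uniformly, and set $v_\nu\leftarrow h(\rho_j)$
6. Return the claim $(P',v)$ about $y_0$

---

To define admissibility in layer $t$, let

$$W_\nu(a,b)=\sum_{i\in\{0,1\}^d}\ \sum_{\mu=1}^LM_{\nu\mu}\,\chi_{P_\mu}(i)\operatorname{eq}(a,\alpha_t(i))\operatorname{eq}(b,\beta_t(i)).$$

In the first layer processed, $t=w$, we use the fixed $P^\sigma$ in place of $P$ here. Write $P'_\nu=(\rho_1,\dots,\rho_s)$. A polynomial $h$ is *admissible* if

$$\begin{aligned}&\deg h\le2\quad\text{and}\quad h(0)+h(1)=v_\nu&&\text{for }j\le2d,\\&h(X)=h_0+h_1X\quad\text{and}\quad W_\nu(\rho_1,\dots,\rho_{2d})\,(1-h_0h_1)=v_\nu&&\text{for }j=s.\end{aligned} \tag{5}$$

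These rules depend on the wiring of the circuit but not on its input. At most $q^2$ polynomials are admissible in any state. There are $K$ stages, and *time $k$* is the moment after $k$ of them. The transition of $\omega$ does not depend on $v$ or $h$, and it preserves the uniform distribution on $\Omega$.

For the analysis, we assign a *true value* to each register. Let

$$G_\nu(a,b)=W_\nu(a,b)\,\big(1-Y_{t-1}(a)Y_{t-1}(b)\big),$$

which has degree at most two in each variable. At time $0$, the true value of register $\nu$ is $E_w(P^\sigma_\nu)$. After the mixing stage of layer $t$ and $j$ of its own register stages, its true value is

$$\sum_{z\in\{0,1\}^{2d-j}}G_\nu(\rho_1,\dots,\rho_j,z)\quad\text{for }0\le j\le2d,\qquad E_{t-1}(P'_\nu)\quad\text{for }j=s.$$

A register is *true* if it holds its true value, and a state is true if all of its registers are.

**Lemma 2 (Properties of the Stages)**

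a: *A mixing stage multiplies the vector of true values by the new matrix $M$.*

b: *In a register stage there is a polynomial $h^\star$ of degree at most two, determined by the time and $\omega$, that is admissible if and only if register $\nu$ is true. The new true value of register $\nu$ is $h^\star(\rho_j)$, and the other true values do not change.*

*Proof* On Boolean arguments, $\operatorname{eq}$ is the Kronecker delta. By (3),

$$\sum_{a,b\in\{0,1\}^d}G_\nu(a,b)=\sum_i\sum_\mu M_{\nu\mu}\chi_{P_\mu}(i)\,y_t(i)=\sum_\mu M_{\nu\mu}E_t(P_\mu),$$

with $P^\sigma$ in place of $P$ when $t=w$. This proves part a. For part b, take

$$h^\star(X)=\sum_{z\in\{0,1\}^{2d-j}}G_\nu(\rho_1,\dots,\rho_{j-1},X,z)\qquad\text{for }j\le2d.$$

For $j=s$, take $h^\star(X)=Y_{t-1}(a)+XY_{t-1}(b)$, where $(a,b)=(\rho_1,\dots,\rho_{2d})$. In both cases, the left-hand side of the equation for $v_\nu$ in (5), evaluated at $h^\star$, is the current true value. The other true values do not involve $P'_\nu$. □

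Ordinary soundness is not enough for our purpose. We need a certificate of soundness with small Euclidean norm. At time $k$, let $j_\nu$ be the number of stages that register $\nu$ has yet to undergo before the next mixing stage or the end. Define

$$U_k(S)=\prod_{\nu=1}^Lu_\nu,\qquad u_\nu=\begin{cases}1,&\text{if register }\nu\text{ is true},\\2j_\nu/q,&\text{otherwise}.\end{cases}$$

Then $0\le U_k\le1$. Just before each mixing stage, and at time $K$, the function $U_k$ is the indicator of the true states.

**Lemma 3 (Small Soundness Certificate)** *For every state $S$ at time $k<K$ and every admissible message, the next state $S^+$ satisfies*

$$\mathbb E\,U_{k+1}(S^+)\le U_k(S)+\delta. \tag{6}$$

*Moreover, $\sum_SU_k(S)^2\le3|\Omega|$ for every $k$.*

*Proof* In a register stage, only the factor $u_\nu$ changes. If register $\nu$ is true, this factor cannot increase. If it is false, then $h\ne h^\star$ by Lemma 2b, so the register becomes true with probability at most $2/q$. The expected new factor is then at most $2/q+2(j_\nu-1)/q=2j_\nu/q$.

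In a mixing stage, (6) is immediate if $S$ is true. Otherwise, Lemma 2a shows that the new error vector is uniform on $\mathbb F^L\setminus\{0\}$. Therefore,

$$\mathbb E\,U_{k+1}(S^+)=\frac{(1+(q-1)2s/q)^L-1}{q^L-1}\le\Big(\frac{1+2s}q\Big)^L\le(4L)^{-L}\le\delta.$$

The last step uses $L\ge2$, which gives $(4L)^L\ge4L\cdot2^L\ge4Lws\ge2K$.

Finally, for each $\omega$,

$$\sum_vU_k(\omega,v)^2\le\big(1+q(2s/q)^2\big)^L\le\exp(4s^2L/q)\le3.\qquad\square$$

## 4 Hard Subproblems

### 4.1 Flow Subproblems

Fix a claim $\sigma$. We introduce a variable $x(k,S,h)\ge0$ for each time $0\le k\le K$, state $S$ and admissible message $h$. Mixing stages and time $K$ have a single dummy message. At time $0$, we include only the states with $v=v^\sigma$.

The conservation of flow is measured by

$$(Ax)(k,S)=\sum_hx(k,S,h)-\sum_{S',h}\Pr(S\mid k-1,S',h)\,x(k-1,S',h),\qquad1\le k\le K.$$

Let the vector $c$ have entries $\delta$ at times $k<K$ and $-1$ at time $K$. For $\tau\in\mathbb R^\Sigma$, let $\Pi\tau$ vanish at times $k<K$ and equal $\tau(P',v)$ at the final state $((P,M,P'),v)$. We set

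$$H=I+96K^2A^\top A,\qquad m_\tau(x)=\tfrac12\langle Hx,x\rangle+\langle c+\Pi\tau,x\rangle,\qquad D=\frac{|\Omega|}{64K}.$$

The input of the circuit enters only through $\tau$. We say that $\tau$ *encodes* $y_t$ if $\tau=0$ on the claims that are true for $y_t$ and $\tau\ge2$ on all other claims.

**Proposition 2** *We have $I\preceq H\preceq(1+384K^2q^2)I$. Suppose that $\tau$ encodes $y_0$, and let $x_\tau$ minimize $m_\tau$ over $x\ge0$.*

1. *If $\sigma$ is true for $y_w$, then $-m_\tau(x_\tau)\ge4D$ and $-\langle c,x_\tau\rangle\ge8D$.*
2. *Otherwise, $-m_\tau(x_\tau)\le D$ and $-\langle c,x_\tau\rangle\le2D$.*

*Proof* The absolute column sums of $A$ are at most $2$. In each row, the first sum has at most $q^2$ terms. We claim that the coefficients of the second sum add up to at most $q^2$.

For a mixing stage, a predecessor of $S$ is determined by the old value of $M$, because the new $M$ is invertible. The coefficients therefore add up to at most $1$. For a register stage, a predecessor is determined by the old $\rho_j$ and by a polynomial $h$ with $h(\rho_j)=v_\nu$, because (5) then fixes the old $v_\nu$. There are at most $q\cdot q^2$ such pairs, each with coefficient $1/q$.

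The absolute row sums are thus at most $2q^2$, and $\|A\|^2\le4q^2$. This gives the bound on $H$.

Next, let $Q=\langle Hx_\tau,x_\tau\rangle$. Optimality along the ray through $x_\tau$ gives

$$-m_\tau(x_\tau)=\tfrac12Q,\qquad-\langle c,x_\tau\rangle=Q+\langle\Pi\tau,x_\tau\rangle\ge Q. \tag{7}$$

*Case 1: $\sigma$ is true.* Let $x^\star$ equal $1$ on each true state paired with $h^\star$ or the dummy message, and $0$ elsewhere. There is one such variable for each $k$ and $\omega$. By Lemma 2 and the invariance of the uniform distribution, $Ax^\star=0$. Furthermore,

$$\|x^\star\|^2=(K+1)|\Omega|,\qquad\langle c+\Pi\tau,x^\star\rangle=(K\delta-1)|\Omega|=-\tfrac12|\Omega|.$$

Minimizing over positive multiples of $x^\star$ yields $-m_\tau(x_\tau)\ge|\Omega|/(8(K+1))\ge4D$. The second bound follows from (7).

*Case 2: $\sigma$ is false.* Regard $U=(U_k(S))_{k\ge1}$ as a vector indexed by the rows of $A$. We claim that

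$$c+\tfrac12\Pi\tau+A^\top U\ge0. \tag{8}$$

For $0<k<K$, the entry at $(k,S,h)$ is $\delta+U_k(S)-\mathbb E\,U_{k+1}(S^+)$, which is nonnegative by (6). The same formula holds for $k=0$, since $U_0$ vanishes on the initial states. For $k=K$, the entry is $-1+\frac12\tau(P',v)+U_K(S)$. Here $U_K(S)=1$ if $(P',v)$ is true for $y_0$, and $\tau(P',v)\ge2$ otherwise. This proves (8).

By (8) and Lemma 3, every $x\ge0$ satisfies

$$m_{\tau/2}(x)\ge48K^2\|Ax\|^2-\langle U,Ax\rangle\ge-\frac{\|U\|^2}{192K^2}\ge-D.$$

By (7), $m_{\tau/2}(x_\tau)=\frac12\langle c,x_\tau\rangle$. Hence $-\langle c,x_\tau\rangle\le2D$, and then $Q\le2D$. □

**Theorem 1 (Half of the Optimal Decrease)** *Let $\phi$ be $\|\cdot\|_1$ or $\iota_+$. Given a circuit of depth $w$ and size $N$ and its input, one can construct in polylogarithmic space an instance satisfying Assumption 1 with*

$$\kappa=O(w^2\log^{10}N),\qquad\ell=1,\qquad\log n=O(\log^3N).$$

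*The value of the circuit is computable in polylogarithmic space from the circuit and any solution of this instance.*

*Proof* Take $\sigma=\sigma_{\rm out}$, $B=H$ and $g=c+\Pi\tau$, where $\tau\in\{0,2\}^\Sigma$ encodes $y_0$. Since $s,L=O(\log N)$, we have $K=O(w\log^2N)$ and $q=O(\log^3N)$. Proposition 2 gives the bound on $\kappa$. The dimension is at most $(K+1)q^{2sL+L^2+L+2}$.

A variable is described by $\operatorname{polylog}N$ bits. The field tables, the values $W_\nu$ and $E_0$, and hence the entries of $A$, $B$ and $g$ are computable in polylogarithmic space by direct summation.

By Proposition 2, a solution $x$ has $-m(x)\ge2D$ if $y_w(i_0)=1$, and $-m(x)\le D$ otherwise. Evaluating $m(x)$ distinguishes these cases. Lemma 1 transfers the result to $\phi=\|\cdot\|_1$. □

### 4.2 Coupled Subproblems

To obtain the factor $\ell$, we place $J$ families of flow subproblems at geometrically decreasing scales. Each family produces the vector $\tau$ for the next. The nonnegativity constraints make the zeros of $\tau$ exact, so errors do not accumulate.

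**Theorem 2 (High Accuracy)** *Let $\phi$ be $\|\cdot\|_1$ or $\iota_+$. Given positive integers $w$ and $J$, a circuit of depth $wJ$ and size $N$, and its input, one can construct in polylogarithmic space an instance satisfying Assumption 1 with*

$$\kappa=O(w^2\log^{10}N),\qquad\ell=O(J\log^3N),\qquad\log n=O(\log^3N).$$

*The value of the circuit is computable in polylogarithmic space from the circuit and any solution of this instance.*

*Proof* Cut the circuit into $J$ segments of depth $w$. The parameters $K$, $q$, $D$ and the set $\Sigma$ are the same for all segments. We use blocks of variables $x_1,\dots,x_{2J}$.

For $i=2j-1$, the block $x_i=(x_{i,\sigma})_{\sigma\in\Sigma}$ contains one flow subproblem for segment $j$ and each claim $\sigma$. Let $H_i$ be block diagonal with the corresponding matrices $H$. Let $c_i$ stack the vectors $c$, and let $C_i$ stack the matrices $\Pi$.

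For $i=2j$, let $x_i\in\mathbb R^\Sigma$ and

$$H_i=I,\qquad c_i=-5\cdot\mathbf 1,\qquad(C_ix_{i-1})_\sigma=-\langle c,x_{i-1,\sigma}\rangle/D.$$

Fix the constant vector $x_0\in\{0,2\}^\Sigma$ that encodes $y_0$. Choose a power of two $\Gamma\ge1$ that bounds $\|C_1x_0\|$ and all $\|c_i\|$ and $\|C_i\|$, with $\log\Gamma=O(\log^3N)$. Set $\gamma=1/(4\Gamma^2)$ and, for $x_1,\dots,x_{2J}\ge0$,

$$m(x)=2\sum_{i=1}^{2J}\Big(\tfrac12\langle H_ix_i,x_i\rangle+\gamma^i\langle c_i,x_i\rangle+\gamma\langle C_ix_{i-1},x_i\rangle\Big).$$

The off-diagonal part of the Hessian of $m/2$ has norm at most $2\gamma\Gamma\le\frac12$. Hence $I\preceq B\preceq(3+768K^2q^2)I$. The linear term satisfies $\|g\|\le2$.

Define

$$\Psi_i(r)=\operatorname*{arg\,min}_{z\ge0}\ \{\tfrac12\langle H_iz,z\rangle+\langle r,z\rangle\}.$$

This map is positively homogeneous, and it is nonexpansive because $H_i\succeq I$. Write the minimizer of $m$ as $\bar x_i=\gamma^iz_i$, with $z_0=x_0$. Optimality in each block gives

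$$z_i=\Psi_i(c_i+C_iz_{i-1}+e_i),\qquad e_i:=\gamma^2C_{i+1}^\top z_{i+1},\qquad e_{2J}:=0. \tag{9}$$

We first bound $e=\max_i\|e_i\|$. For odd $i$, we have $C_iz_{i-1}\ge0$, so

$$\|z_i\|^2\le\langle H_iz_i,z_i\rangle\le-\langle c_i+e_i,z_i\rangle\qquad\text{and}\qquad\|z_i\|\le\Gamma+e.$$

For even $i$, it follows that $\|z_i\|\le\Gamma+\Gamma(\Gamma+e)+e\le2\Gamma^2+2\Gamma e$. Consequently,

$$e\le\gamma^2\Gamma(2\Gamma^2+2\Gamma e)\le\frac1{8\Gamma}+\frac e8,\qquad\text{and so}\qquad e\le\frac1{7\Gamma}.$$

We now show by induction that $z_{2j}$ encodes $y_{jw}$. This holds for $j=0$. Suppose that $\tau=z_{2j-2}$ encodes $y_{(j-1)w}$. By (9), the block $z_{2j-1}$ lies within distance $e$ of the stacked minimizers $x_{\tau,\sigma}$ from Proposition 2. Therefore,

$$z_{2j}(\sigma)=\max\{0,\ 5+\langle c,x_{\tau,\sigma}\rangle/D+\eta_\sigma\},\qquad|\eta_\sigma|\le\Gamma e+e\le\tfrac27.$$

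By Proposition 2, this value is $0$ if $\sigma$ is true for $y_{jw}$, and at least $2$ otherwise. The induction is complete.

Thus $\bar x_{2J}(\sigma_{\rm out})$ is $0$ if the circuit outputs $1$, and at least $2\gamma^{2J}$ otherwise. Take $\ell=4J\log_2(1/\gamma)+3$. By (4), any solution is at distance less than $\gamma^{2J}$ from $\bar x$, so this one coordinate reveals the output. The bounds on dimension and space, and the transfer to $\|\cdot\|_1$, follow as in Theorem 1. □

## 5 Complexity Analysis

The reductions lose only polylogarithmic factors in depth. A faster solver can therefore be applied to its own computation, and any polynomial gain improves itself indefinitely. In the next theorem, $N$ denotes the length of the instance or the size of the circuit.

**Theorem 3 (Dichotomy)** *Let $\phi$ be $\|\cdot\|_1$ or $\iota_+$, and consider instances satisfying Assumption 1. The following statements are equivalent.*

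1. *For some $\theta<\frac12$, all instances with $\ell=1$ can be solved in $\kappa^\theta\operatorname{polylog}N$ rounds.*
2. *For some $C$ and $\theta<1$, all instances can be solved in $\kappa^C\ell^\theta\operatorname{polylog}N$ rounds.*
3. *For some $C$, all instances can be solved in $(\kappa^C+\ell)\operatorname{polylog}N$ rounds.*
4. *For every $\theta>0$, all instances can be solved in $(\kappa\ell)^\theta\operatorname{polylog}N$ rounds.*
5. *For every $\theta>0$, all circuits of depth $T$ can be evaluated in $T^\theta\operatorname{polylog}N$ rounds.*

*Proof* We may assume that $C\ge1$ and that all exponents are positive and rational. Let $\mathrm{EV}(\theta)$ be the assertion in statement 5 for a single $\theta$. The instances of Section 4 have quasi-polynomial length, so a factor polylogarithmic in their length is polylogarithmic in the size of the circuit.

Each of statements 1, 2 and 3 gives $\mathrm{EV}(\theta')$ for some $\theta'<1$.

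- Statement 1 and Theorem 1 give $\mathrm{EV}(2\theta)$.
- Statement 2 and Theorem 2, with $w=1$ and $J=T$, give $\mathrm{EV}(\theta)$.
- Statement 3 and Theorem 2, with $w=\lceil T^{1/(2C+1)}\rceil$ and $J=\lceil T/w\rceil$, give $\mathrm{EV}(2C/(2C+1))$. Here we pad the depth to $wJ$ with layers of negations.

Next, $\mathrm{EV}(\theta_1)$ and $\mathrm{EV}(\theta_2)$ imply $\mathrm{EV}(\theta_1\theta_2)$. Indeed, F3 lets us unroll the first algorithm, in one round, into a circuit of depth $T^{\theta_1}\operatorname{polylog}N$ and quasi-polynomial size. The second algorithm evaluates that circuit in $T^{\theta_1\theta_2}\operatorname{polylog}N$ rounds. Repeating this a fixed number of times shows that $\mathrm{EV}(\theta')$ with $\theta'<1$ implies statement 5.

Now assume statement 5. Unroll the algorithm of Proposition 1 into a circuit of depth $\sqrt\kappa\,\ell\operatorname{polylog}N$ and quasi-polynomial size. Evaluating all of its output bits side by side gives statement 4.

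Finally, statement 4 with $\theta=\frac14$ implies statements 1, 2 and 3. □

In particular, the infimum of the exponents of $\kappa$ achievable for $\ell=1$, with polylogarithmic dependence on $N$, is either $\frac12$ or $0$. The value $0$ would have consequences far beyond optimization.

**Corollary 1** *If any statement in Theorem 3 holds, then every language in $\mathrm P$ is decidable in space $O(N^\theta)$ for every $\theta>0$. In particular, $\mathrm P\ne\mathrm{PSPACE}$.*

*Proof* A language in P reduces in logarithmic space to evaluating circuits of size, and hence depth, at most $N^C$ for some $C$ [17]. By statement 5, these can be evaluated in $N^{\theta/2}\operatorname{polylog}N$ rounds. By F1, this takes space $O(N^\theta)$. The space hierarchy theorem [24] gives a language in PSPACE that is not decidable in space $O(N)$. □

For comparison, Williams' simulation of time $t$ uses space $O(\sqrt{t\log t})$ [26]. Statement 5 would also defeat time-lock puzzles based on repeated squaring [22], using quasi-polynomially many processors.

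*Remark 1 (Randomized Solvers)* Suppose that one of statements 1, 2 and 3 holds for a solver that uses random bits and succeeds with probability $2/3$. The same proof then gives the randomized form of statement 5. One treats the random bits as circuit inputs and reduces the error by parallel repetition and majority vote. We do not claim Corollary 1 in this case.

*Remark 2 (Newton-Type Trust-Region Methods)* When its smooth term is quadratic, the trust-region method of [2,3] is itself a solver for (2). Its rounds are the inner iterations summed over all outer steps. One might hope that exact Newton solves give a two-phase bound, in which $\kappa^C\operatorname{polylog}N$ rounds reach a region where each further round halves the error. Such a bound implies statement 3. This is consistent with the superlinear rates in [3, Th. 4], which are asymptotic and count only outer iterations.

## 6 Conclusion

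For strongly convex quadratic subproblems with an $\ell^1$ penalty or nonnegativity constraints, we have shown that the bound $\sqrt\kappa\log(1/\varepsilon)$ measures the depth of general computation that the subproblem can contain. Among bounds polylogarithmic in the input size, exact Newton solves and full access to the Hessian can improve its exponents only if all circuits can be sped up.

The result is a worst-case statement, and our instances have quasi-polynomial size. It does not restrict bounds that grow polynomially with $n$, or bounds for structured Hessians such as the compact perturbations of the identity that arise in optimal control. Whether the reductions can be made polynomial in size, and whether a similar completeness theorem holds for indefinite models, we leave open.
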